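# A Short Proof of the Limit Theorem for Satisficing Behaviour

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main asymptotic result (Proposition 2) of Sarin and Yi's *A Model of Satisficing Behaviour*. The setting is a finite game, or a finite decision problem with independent and identically distributed states of Nature. Agents have inertia and fixed adjustment weights, and occasionally tremble. As trembles vanish, the invariant distributions of play converge weakly to the unique invariant distribution of a chain in which one agent trembles and play is then left to settle. The proof rests on the fact that a single quantity, the shortfall of valuation below satisficing level, governs both the chance of switching and the fall in the level. It covers games and decision problems at once, and needs no hitting-time estimates, no uniform convergence of the unperturbed process and no resolvent.

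**Keywords:** Satisficing Behaviour, Markov Process, Invariant Distribution, Singular Perturbation

**JEL Classification:** C72, D83

## Ⅰ. Introduction

A satisficer, in the sense of Simon (1956), keeps an action for as long as it seems good enough. Sarin and Yi (henceforth SY) describe such an agent by her action, her valuation of it and her satisficing level. When the valuation is below the level, she lowers the level and may try something else. Now and then she trembles. The theorem that SY call their main asymptotic result identifies the long run distribution of play when trembles are rare. Their applications then study that distribution as levels become persistent. This paper concerns the theorem itself.

Results of this kind were obtained for aspiration learning by Karandikar et al. (1998) and Chasparis et al. (2013). In those models aspirations follow payoffs in both directions, and the process without trembles has finitely many rest points. In SY's model there can be a continuum of rest points, and with random payoffs valuations need not come to rest at all.

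SY's proof, the only one we know for their model, adapts that of Chasparis et al. It shows by a hitting-time argument that play settles, and constructs the limit of the unperturbed process from a uniform Cauchy estimate and the Riesz representation theorem. It then introduces a resolvent and an auxiliary chain, approximates each in turn, and finishes with the theory of irreducible chains. Games and decision problems are argued separately at three points.

Three observations remove most of this work. First, each shortfall lowers a bounded level, so total shortfall is bounded and play settles. Second, two nearby states can induce different switching probabilities only by moving closer together. The unperturbed process therefore preserves a Lipschitz bound, and its limit is continuous. Third, once that limit is continuous, the limiting equation follows from one substitution in the definition of invariance. For uniqueness we keep SY's idea of driving every level to its minimum.

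Section Ⅱ sets out the model and the results, and credits the methods used. Section Ⅲ describes the limit in decision problems and in games. Section Ⅳ concludes, and the appendix contains the proofs.

## Ⅱ. The Model

There are $n\ge1$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. Nature draws $\omega_1,\omega_2,\dots$ independently from a fixed distribution with full support on a finite set. Player $i$'s payoff is $u_i(a,\omega)$. A game is the case in which payoffs do not depend on $\omega$, and an individual decision problem is the case $n=1$.¹⁾ Put

$$m_i(a)=\min_\omega u_i(a,\omega),\qquad \underline u_i=\min_a m_i(a),\qquad \overline u_i=\max_{a,\omega}u_i(a,\omega).$$

### 1. Satisficing Behaviour

A state $x=(a,v,s)$ lists the actions, valuations and satisficing levels, with $v_i,s_i\in[\underline u_i,\overline u_i]$. The state space $X$ is thus a finite disjoint union of compact boxes, one for each action profile. Player $i$'s *shortfall* is

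$$g_i(x)=\max\{s_i-v_i,\,0\}.$$

Fix $\lambda,\rho\in(0,1]$, $h\in(0,1)$ and $c>0$. The state moves from $x_t=(a,v,s)$ to $x_{t+1}=(b,v^+,s^+)$ as follows.

* **Levels.** $s_i^+=s_i-\lambda g_i$.
* **Actions.** Independently of the others and of Nature, player $i$ keeps $a_i$ with probability $\max\{h,1-cg_i\}$. Otherwise she picks one of her other actions uniformly at random.
* **Valuations.** If $b_i=a_i$, then $v_i^+=(1-\rho)v_i+\rho\,u_i(b,\omega_{t+1})$. Otherwise $v_i^+=u_i(b,\omega_{t+1})$.

This is the *unperturbed process*. Let $P$ denote its transition probability function, or kernel.

**Proposition 1** *There is $\beta>0$ such that, from every initial state of the unperturbed process, the probability that nobody ever switches is at least $\beta$. Almost surely there are only finitely many switches.*

This is SY's Proposition 1, whose two-part form comes from Chasparis et al. (2013, Proposition 3.3). Our proof does not solve for the path of the levels. It only adds up their falls, and so random payoffs need no separate treatment.

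### 2. Trembling Behaviour

In each period every player independently trembles with probability $\epsilon\in(0,1)$. A tremble is an action shock alone, a level shock alone, or both. These three cases have fixed probabilities, the first being $q>0$.

After an *action shock*, the player draws her next action uniformly from all of $A_i$. After a *level shock*, her next level is $(1-\theta)s_i+\theta v_i$, where $\theta$ is drawn from a fixed distribution on $[0,1]$. Everything else follows the unperturbed rules.²⁾

Let $Q_\epsilon$ be the kernel conditional on at least one player trembling, and $Q$ the kernel conditional on exactly one. The *perturbed process* has kernel

$$P_\epsilon=(1-\varphi_\epsilon)P+\varphi_\epsilon Q_\epsilon,\qquad \varphi_\epsilon=1-(1-\epsilon)^n .$$

For a kernel $K$ and a distribution $\mu$, write $Kf(x)=\int f(y)K(x,dy)$ and $\mu f=\int f\,d\mu$. Let $C(X)$ be the space of continuous functions with the maximum norm. Given that someone trembles, the probability that exactly one player does is $n\epsilon(1-\epsilon)^{n-1}/\varphi_\epsilon$, which tends to $1$. Hence, as $\epsilon\to0$,

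$$0<\varphi_\epsilon\to0\qquad\text{and}\qquad\|Q_\epsilon f-Qf\|\to0\quad\text{for all }f\in C(X).\tag{1}$$

### 3. Asymptotic Property of Satisficing Behaviour

A kernel is *Feller* if it maps $C(X)$ into itself. The kernels $P$, $Q$, $Q_\epsilon$ and $P_\epsilon$ are Feller, since the choice probabilities and the updating maps are continuous in the state.

We use two standard facts about a compact metric space. Every sequence of distributions on it has a weakly convergent subsequence. Every Feller kernel $K$ on it has an invariant distribution, that is, a distribution $\mu$ with $\mu K=\mu$ (Hernández-Lerma and Lasserre, 2003, Theorem 7.2.3).

**Proposition 2 (Sarin and Yi)** *In the model above, $P^t(x,\cdot)$ converges weakly as $t\to\infty$ for every $x$, and the limit $\Pi$ is a Feller kernel. The kernel $Q\Pi$ has exactly one invariant distribution $\hat\mu$. For any choice of invariant distributions $\mu_\epsilon$ of $P_\epsilon$, we have $\mu_\epsilon\to\hat\mu$ weakly as $\epsilon\to0$.*

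The heart of the proof is the continuity of $\Pi$. Take two states with the same actions whose shortfalls differ by $G$ in total. Their choice probabilities differ by at most $cG$, while a suitable distance between them falls by at least $\lambda G$. For a function with values in $[0,1]$ and a Lipschitz bound of at least $c/\lambda$, the second effect offsets the first.

Tracking Lipschitz bounds under a transition operator is the method of Doeblin and Fortet (1937), which Norman (1968) applied to learning models. That theory relies on updating maps that contract distances. Here they need not, because a satisfied player's level does not move, and the offset just described takes the place of contraction.

The passage to the limit applies the invariance equation to $\Pi f$, a function that $P$ leaves unchanged. This is the familiar solvability condition for singularly perturbed finite chains (see Avrachenkov et al., 2013). It replaces Steps 2 to 4 of SY's proof and the resolvent estimate in their Step 1. Fudenberg and Imhof (2006) and McAvoy (2015) prove related finite-state results for imitation dynamics.

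Uniqueness uses the route to the lowest levels from Step 5 of SY. We follow it for exactly $n^2$ moves, which allows Doeblin's elementary contraction argument to finish the proof.

> 1) The notation is ours. The displayed formulas were not legible in our copy of SY, so the rules are written from their verbal description. The switching rule is also that of Chasparis et al. (2013, Table 3.1).
>
> 2) The proof uses only three things about trembles: property (1), the Feller property, and a fixed positive probability under $Q$ that any given player's action shock is the only shock. The form of the level shock is otherwise immaterial, and SY's full-support assumption on it is not needed. The two shocks may also arrive independently, each with probability $\epsilon$, with $Q$ the kernel conditional on exactly one shock.

## Ⅲ. Decision Problems and Strategic Form Games

The proof also gives the form of $\hat\mu$. Let $\omega'_0,\omega'_1,\dots$ be further draws of Nature, independent of each other and of the process, and define

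$$V(a)=\sum_{k\ge0}\rho(1-\rho)^k\,u(a,\omega'_k).$$

Its law is the long run distribution of valuations when $a$ is played forever.

The appendix shows that $\hat\mu=\hat\mu\Pi$, and Step 1 there describes $\Pi$. It follows that under $\hat\mu$ we have $s_i\le m_i(a)$ for all $i$ almost surely, and that given $(a,s)$ the valuations are distributed as $V(a)$. In a decision problem, the agent's valuation may keep fluctuating, but even the worst payoff of her action satisfies her. In a game, $V(a)=u(a)$, and $\hat\mu$ is carried by the rest points $\{v=u(a),\ s\le u(a)\}$.

## Ⅳ. Conclusion

In SY's model an agent who does not tremble can switch only by giving up some of her satisficing level. Along one path, this makes play settle. Along two neighbouring paths, it makes the distribution of the outcome continuous in the initial state. The limit theorem then follows from the invariance equation and a Doeblin bound, for every fixed value of the parameters. SY's Propositions 3 to 8 concern a different limit, in which levels become persistent, and we have not re-examined them.

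## Appendix

**Proof of Proposition 1** Condition on Nature's draws, and let $\bar g_{i,t}$ be the shortfalls along the path on which nobody switches. On this path player $i$'s level falls by $\lambda\bar g_{i,t}$ in period $t$ and stays in $[\underline u_i,\overline u_i]$. Hence

$$\sum_{i,t}\bar g_{i,t}\le D/\lambda,\qquad\text{where } D=\sum_i(\overline u_i-\underline u_i).$$

For $z\ge0$ we have $\max\{h,1-z\}\ge h^{z/(1-h)}$, because the right side is convex and decreasing and equals $1-z$ at $z=0$ and $z=1-h$. The conditional probability that nobody ever switches is therefore

$$\prod_{i,t}\max\{h,1-c\bar g_{i,t}\}\ \ge\ h^{cD/(\lambda(1-h))}=:\beta>0 .$$

The bound depends on neither the draws nor the initial state. By the strong Markov property, the probability of switches in at least $k$ different periods is at most $(1-\beta)^k$, which tends to $0$. ∎

**Proof of Proposition 2** In the unperturbed process, $a_t$ is almost surely eventually equal to some $a_\infty$, by Proposition 1. The levels $s_t$ decrease to some $s_\infty$. Let $V$ be as defined in Section Ⅲ.

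**Step 1** *$P^t(x,\cdot)$ converges weakly to the law $\Pi(x,\cdot)$ of $(a_\infty,V(a_\infty),s_\infty)$. Moreover $s_{i,\infty}\le m_i(a_\infty)$ almost surely.*

Let $r=\lfloor t/2\rfloor$ and

$$y_t=\Big(a_r,\ \ (1-\rho)^{t-r}v_r+\sum_{k=0}^{t-r-1}\rho(1-\rho)^k u(a_r,\omega_{t-k}),\ \ s_r\Big).$$

Once $r$ is past the last switch, $x_t$ and $y_t$ have the same actions and valuations. So the distance between them tends to $0$ almost surely. The draws $\omega_{r+1},\dots,\omega_t$ are independent of $x_r$, so replacing each $\omega_{t-k}$ by $\omega'_k$ does not change the law of $y_t$. After this replacement, $y_t$ converges almost surely to $(a_\infty,V(a_\infty),s_\infty)$. This proves the first claim. (Reversing the draws is the usual backward iteration; see Diaconis and Freedman, 1999.)

Since $\lambda g_i(x_t)=s_{i,t}-s_{i,t+1}\to0$, we have $s_{i,\infty}\le\liminf_t v_{i,t}$. Almost surely every state of Nature occurs in arbitrarily long runs after any date, so $\liminf_t v_{i,t}\le m_i(a_\infty)$.

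**Step 2** *$\Pi$ is Feller.*

Let $p_x(b)$ be the probability that the next profile is $b$, and let $T_{b,\omega}x$ be the next state given $b$ and $\omega$. Then

$$Pf(x)=\sum_b p_x(b)\,\mathbb E_\omega f(T_{b,\omega}x).$$

Take two states $x,x'$ with the same action profile, and write $\Delta$ for the difference between the values of a quantity at $x$ and at $x'$. Put

$$d(x,x')=\sum_i\Big(|\Delta s_i|+\frac2\rho|\Delta v_i|\Big),\qquad G=\sum_i|\Delta g_i| .$$

The map $z\mapsto\max\{z,0\}$ is nondecreasing and $1$-Lipschitz, so $\Delta g_i=\kappa_i(\Delta s_i-\Delta v_i)$ for some $\kappa_i\in[0,1]$. As $\Delta s_i^+=\Delta s_i-\lambda\Delta g_i$, for any common $b$ and $\omega$ we have

$$\begin{aligned}
|\Delta s_i^+|&\le(1-\lambda\kappa_i)|\Delta s_i|+|\Delta v_i|,\\
\lambda|\Delta g_i|&\le\lambda\kappa_i|\Delta s_i|+|\Delta v_i|,\\
\tfrac2\rho|\Delta v_i^+|&\le\tfrac2\rho|\Delta v_i|-2|\Delta v_i| .
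\end{aligned}$$

Adding the three lines and summing over $i$ gives

$$d(T_{b,\omega}x,\,T_{b,\omega}x')\le d(x,x')-\lambda G.\tag{2}$$

Player $i$'s choice distributions at $x$ and $x'$ are within $c|\Delta g_i|$ in total variation. Since players choose independently,

$$\tfrac12\sum_b|p_x(b)-p_{x'}(b)|\le cG.\tag{3}$$

For $L\ge c/\lambda$, let $\mathcal F_L$ consist of the functions $f:X\to[0,1]$ such that $|f(x)-f(x')|\le L\,d(x,x')$ whenever $x$ and $x'$ have the same profile. For $f\in\mathcal F_L$, (2) and (3) give

$$|Pf(x)-Pf(x')|\le L\big(d(x,x')-\lambda G\big)+cG\le L\,d(x,x').$$

Thus $P$ maps $\mathcal F_L$ into itself, and the pointwise limit $\Pi f=\lim_tP^tf$ also lies in $\mathcal F_L$. The linear span of $\bigcup_L\mathcal F_L$ contains every function that is polynomial on each box, so it is dense in $C(X)$. Since $\Pi$ does not increase the supremum norm, it maps $C(X)$ into $C(X)$.

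**Step 3** *Every weak limit point $\mu$ of $\mu_\epsilon$ as $\epsilon\to0$ is invariant for $Q\Pi$.*

For $f\in C(X)$, the invariance of $\mu_\epsilon$ says that

$$(1-\varphi_\epsilon)\,\mu_\epsilon(f-Pf)=\varphi_\epsilon\,\mu_\epsilon(Q_\epsilon f-f).\tag{4}$$

Let $\epsilon\to0$ along a sequence on which $\mu_\epsilon\to\mu$. Then (4) gives $\mu P=\mu$, and hence $\mu\Pi=\mu$ by bounded convergence.

By Step 2 we may put $\Pi f$ in place of $f$ in (4). The left side then vanishes, because $P\Pi f=\lim_tP^{t+1}f=\Pi f$. Dividing by $\varphi_\epsilon$ leaves $\mu_\epsilon Q_\epsilon\Pi f=\mu_\epsilon\Pi f$. By (1) and the continuity of $\Pi f$ and $Q\Pi f$, the limit of this equation is

$$\mu Q\Pi f=\mu\Pi f=\mu f.$$

**Step 4** *$K=Q\Pi$ has at most one invariant distribution.*

Let $x=(a,v,s)$, and let $b$ agree with $a$ except possibly for the action of player $j$. Consider the event that the only shock is an action shock to $j$, that it selects $b_j$, that the others keep their actions, and that nobody switches afterwards. By Proposition 1 this event has probability at least

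$$\gamma=\frac{q}{n|A|}\,h^{n-1}\beta>0 .$$

No level rises on this event. By Step 1, therefore,

$$K\Big(x,\ \big\{(b,v',s'):\ s_i'\le\min\{s_i,m_i(b)\}\text{ for all }i\big\}\Big)\ge\gamma.\tag{5}$$

For each $i$ choose a profile $b^i$ with $m_i(b^i)=\underline u_i$. Any profile leads to any other in exactly $n$ moves of the kind in (5), one for each player. So $N=n^2$ such moves lead from $a$ through $b^1,\dots,b^n$ in turn. Player $i$'s level equals $\underline u_i$ on arrival at $b^i$ and stays there during the remaining moves. Hence the set $E$ of states with profile $b^n$ and levels $\underline u$ satisfies $K^N(x,E)\ge\gamma^N$ for every $x$.

Let $\eta$ be the law of $(b^n,V(b^n),\underline u)$. Since $V$ is independent of $(a_\infty,s_\infty)$, the restriction of any $\Pi(y,\cdot)$ to $E$ is a multiple of $\eta$. As $K^N(x,\cdot)$ is a mixture of the distributions $\Pi(y,\cdot)$,

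$$K^N(x,\cdot)\ge\gamma^N\eta\qquad\text{for every }x.$$

So $R(x,\cdot)=K^N(x,\cdot)-\gamma^N\eta$ is a nonnegative kernel of mass $1-\gamma^N$. If $\mu$ and $\mu'$ are invariant for $K$, then $\mu-\mu'=(\mu-\mu')R$. This gives $\|\mu-\mu'\|_{TV}\le(1-\gamma^N)\|\mu-\mu'\|_{TV}$, and so $\mu=\mu'$.

By compactness, $\mu_\epsilon$ has a convergent subsequence along every sequence $\epsilon\to0$. By Steps 3 and 4, each such limit is the unique invariant distribution $\hat\mu$ of $Q\Pi$. Thus $\hat\mu$ exists and $\mu_\epsilon\to\hat\mu$ weakly. ∎

## References

Avrachenkov, K. E., J. A. Filar and P. G. Howlett (2013), *Analytic Perturbation Theory and Its Applications*, SIAM.

Chasparis, G. C., A. Arapostathis and J. S. Shamma (2013), "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization*, 51, 465–490; arXiv:1110.4412.

Diaconis, P. and D. Freedman (1999), "Iterated Random Functions," *SIAM Review*, 41, 45–76.

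Doeblin, W. and R. Fortet (1937), "Sur des chaînes à liaisons complètes," *Bulletin de la Société Mathématique de France*, 65, 132–148.

Fudenberg, D. and L. A. Imhof (2006), "Imitation Processes with Small Mutations," *Journal of Economic Theory*, 131, 251–262.

Hernández-Lerma, O. and J. B. Lasserre (2003), *Markov Chains and Invariant Probabilities*, Birkhäuser.

Karandikar, R., D. Mookherjee, D. Ray and F. Vega-Redondo (1998), "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80, 292–331.

McAvoy, A. (2015), "Comment on 'Imitation Processes with Small Mutations'," *Journal of Economic Theory*, 159, 66–69.

Norman, M. F. (1968), "Some Convergence Theorems for Stochastic Learning Models with Distance Diminishing Operators," *Journal of Mathematical Psychology*, 5, 61–101.

Sarin, R. and H. C. Yi, "A Model of Satisficing Behaviour," working paper.

Simon, H. A. (1956), "Rational Choice and the Structure of the Environment," *Psychological Review*, 63, 129–138.
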